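# On the partition function of scale-invariant Mallows models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tripathi proved Pal's conjecture that, for a smooth cost, the normalized partition function $e^{n\Gamma_0}L_n$ of a Mallows model converges to a limit given by a Fredholm determinant. We ask what happens for the costs $\varphi(|\log x-\log y|)$, which compare ranks through their ratios. Under regularity assumptions on $\varphi$, we find a phase transition. If $\varphi$ is asymptotically linear with slope $\beta\le 1/2$, then $e^{n\Gamma_0}L_n$ is asymptotic to a constant multiple of $n^{\beta}$ for $\beta<1/2$, and of $\sqrt{n/\log n}$ for $\beta=1/2$. If $\varphi$ grows at least linearly with slope above $1/2$, then Pal's operator is not compact and $e^{n\Gamma_0}L_n\sim Cn^{1/2+\gamma}$ with an explicit $\gamma>0$. The same threshold decides whether the top ranks stay bounded. For $\varphi(t)=\beta t$, the free energy $\Gamma_0$ is smooth but not analytic at $\beta=1/2$.

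## 1. Introduction

Let $\mathfrak S_n$ be the symmetric group on $[n]=\{1,\dots,n\}$. A symmetric cost $c:(0,1]^2\to[0,\infty)$ defines a random permutation $\sigma_n$ of Mallows type [Mal57] by
$$
\mathbb P(\sigma_n=\sigma)=\frac1{n!\,L_n}\prod_{i=1}^n e^{-c(i/n,\sigma(i)/n)},\qquad L_n=\frac1{n!}\sum_{\sigma\in\mathfrak S_n}\prod_{i=1}^n e^{-c(i/n,\sigma(i)/n)} .
$$
For $c$ continuous on the closed square, Mukherjee [Muk16] showed that $\frac1n\log L_n\to-\Gamma_0$. Here $\Gamma_0$ is the minimum of $\iint(c\,\xi+\xi\log\xi)$ over densities $\xi$ with uniform marginals. Whenever $c$ is integrable, the minimizer is unique and has the form
$$
\rho(x,y)=\exp\big(-c(x,y)-a(x)-a(y)\big),\qquad \Gamma_0=-2\int_0^1a(x)\,dx .
$$
It is also the only density of this form with uniform marginals [Nut22, Section 4].

Let $T$ be the operator on $L^2[0,1]$ with kernel $\rho$, and let $H$ be the subspace of functions with mean zero. Put
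$$
R_n=\Big(\tfrac1n\rho(i/n,j/n)\Big)_{i,j\le n},\qquad D_n=\frac{n^n}{n!}\operatorname{per}R_n=L_n\exp\Big(-2\sum_{i=1}^na(i/n)\Big).
$$
Pal [Pal24] conjectured, and Tripathi [Tri26] proved using a formula of McCullagh [McC14], that for $c\in C^2([0,1]^2)$,
$$
D_n\longrightarrow \mathcal D:=\det\nolimits_F\big(I-(T|_H)^2\big)^{-1/2}. \tag{1.1}
$$
If also $c(1-x,1-y)=c(x,y)$, then $e^{n\Gamma_0}L_n$ has the same limit. Ottolini and Starr [OS26] treated block-constant costs. Duan, Lyu and Powell [DLP26] treated discretizations of continuous costs, with general margins. In all these works the cost is bounded, so that $T$ is Hilbert–Schmidt.

In a ranking, exchanging places $1$ and $2$ usually matters more than exchanging places $1001$ and $1002$. This suggests costs that depend only on the ratio of the two ranks. We ask what becomes of (1.1) for such costs.

**Assumption 1.1.** The cost $c(x,y)=\varphi(|\log x-\log y|)$ is integrable, where $\varphi:[0,\infty)\to[0,\infty)$ is $C^2$ and $\varphi(0)=0$. With $k(t)=e^{-\varphi(|t|)}$, one of the following holds as $t\to\infty$.

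- **(W)** For some $\beta\in[0,\frac12]$ and $b\in\mathbb R$, we have $\varphi(t)-\beta t\to b$, $\varphi'(t)\to\beta$ and $\varphi''(t)\to0$.
- **(S)** For some $\beta>\frac12$, we have $k(t)+|k'(t)|+|k''(t)|=O(e^{-\beta t})$.

The functions $\varphi(t)=\beta t$ and $\varphi(t)=\theta t^2$ give Spearman's footrule and Spearman's rank correlation on logarithmic ranks. The function $\varphi(t)=\tanh(t/2)$ gives the Canberra distance $|x-y|/(x+y)$.

### 1.1. Setup and the main results

Under (S), define
$$
\kappa(t)=\frac{k(t)}{\int_{\mathbb R}k(u)\cosh(u/2)\,du},\qquad \widehat\kappa(\xi)=\int_{\mathbb R}\kappa(t)\cos(\xi t)\,dt,\qquad \gamma=-\frac1{4\pi}\int_{\mathbb R}\log\big(1-\widehat\kappa(\xi)^2\big)\,d\xi .
$$
Since $|\widehat\kappa|\le\widehat\kappa(0)<1$ and $\kappa\in L^2$, we have $0<\gamma<\infty$.

**Theorem 1.2 (Partition function).** *Let $c$ satisfy Assumption 1.1. Then $\|T|_H\|<1$, and the following hold.*

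1. *Under (W), $T$ is Hilbert–Schmidt and (1.1) holds. If $\beta<1/2$, then $V_\infty=\lim_{x\to0}x^{-\beta}e^{a(x)}$ exists in $(0,\infty)$ and*
$$e^{n\Gamma_0}L_n\sim \mathcal D\,e^{a(1)}\,V_\infty^{-1}\,(2\pi n)^{\beta}.$$
*If $\beta=1/2$, then*
$$e^{n\Gamma_0}L_n\sim\mathcal D\,e^{a(1)+b/2}\sqrt{\pi n/\log n}.$$
2. *Under (S), $T$ is not compact, and there are constants $C_1,C_2\in(0,\infty)$ such that*
$$D_n\sim C_1n^{\gamma},\qquad e^{n\Gamma_0}L_n\sim C_2\,n^{1/2+\gamma}.$$

For $\varphi(t)=\beta t$ with $\beta>1/2$, we have $\widehat\kappa(\xi)=(\beta^2-\frac14)/(\beta^2+\xi^2)$. Therefore
$$
\frac{e^{n\Gamma_0}}{n!}\operatorname{per}\Big(\frac{\min(i,j)^\beta}{\max(i,j)^\beta}\Big)_{i,j\le n}\sim C_\beta\times
\begin{cases}n^\beta,&0\le\beta<\frac12,\\[2pt] \sqrt{n/\log n},&\beta=\frac12,\\[2pt] n^{\beta+\frac14-\frac14\sqrt{8\beta^2-1}},&\beta>\frac12.\end{cases}
$$
For $\varphi(t)=\theta t^2$ with $\theta>0$, we get $\gamma=\sqrt{\theta/(8\pi)}\,\operatorname{Li}_{3/2}(e^{-1/(8\theta)})$. The choice $\varphi(t)=\log\cosh(t/2)$ is critical, and gives $\operatorname{per}(1/(i+j))_{i,j\le n}\sim Cd^n\sqrt{n/\log n}$ for some constants $C,d>0$.

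The transition is also visible in the permutation itself.

**Theorem 1.3 (Top ranks).** *Let $c$ satisfy Assumption 1.1. The following limits hold in the sense of finite-dimensional distributions.*

1. *Under (W) with $\beta<1/2$, the variables $\sigma_n(i)/n$, $i\ge1$, converge to i.i.d. variables with density proportional to $y^{-\beta}e^{-a(y)}$ on $(0,1)$.*
2. *Under (W) with $\beta=1/2$, the variables $\log\sigma_n(i)/\log n$, $i\ge1$, converge to i.i.d. variables with density $1/(2\sqrt{1-u})$ on $(0,1)$.*
3. *Under (S), $\sigma_n$ converges, without rescaling, to a random bijection of $\mathbb N$.*

For a cost that is continuous on the closed square, $\Gamma_0$ is analytic in the temperature [CPT22, Theorem 2.1]. Here there is a transition of infinite order.

**Theorem 1.4 (Free energy).** *Let $\varphi(t)=\beta t$. On some neighbourhood of $1/2$, the function $\beta\mapsto\Gamma_0$ is infinitely differentiable, and it is real analytic except at $1/2$. It is not real analytic at $1/2$.*

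**Remark 1.5.** We do not evaluate $C_1$ and $C_2$ in closed form. Assumption 1.1 also leaves out borderline costs such as $\varphi(t)=t/2+\log(1+t)$.

The proof in [Tri26] uses that all entries of $R_n$ are $O(1/n)$. Under (S), the entries near the corner are of order one, and each dyadic range of ranks contributes about the same factor to $D_n$. We therefore work with a Gaussian representation of the permanent. A Gamma variable and the Weierstrass factor $(1+z)e^{-z+z^2/2}$ enter as in the work of Yi [Yi26] on matrices with entries $O(1/n)$. In our setting the product of these factors has a nontrivial limit, and we must show that its mean does not vanish.

The integral defining $\gamma$ is the one in Kac's formula for truncated convolution operators [Kac54], here on an interval of length $\log n$. The proof of Theorem 1.4 borrows the idea of confluence of singular points [Glu01]. An infinite-order transition for the kernel $1/\max(x,y)$ is known in the different setting of random graphs [BJR05].

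## 2. Proof of Theorems 1.2 and 1.3

We first deduce the two theorems from four auxiliary statements, whose proofs are in Section 3. The letter $C$ denotes a constant independent of $n$, and $\|\cdot\|$ is the Hilbert space norm or the operator norm.

Put $x=e^{-s}$, $y=e^{-t}$, $w(s)=e^{-s/2-a(e^{-s})}$ and $G(r)=e^{r/2}k(r)$. The formula for $\rho$ and the marginal constraint become
$$
\rho(x,y)=\frac{w(s)w(t)k(s-t)}{\sqrt{xy}},\qquad w(s)\int_0^\infty G(s-t)w(t)\,dt=1 . \tag{2.1}
$$
We use the version of $w$ for which (2.1) holds at every $s\ge0$. Let $\mu=\frac12-\beta$ under (W) and $\mu=0$ under (S), and set $V(s)=e^{-\mu s}/w(s)$. Thus
$$
a(x)=(\tfrac12-\mu)\log x+\log V(\log(1/x)). \tag{2.2}
$$

**Lemma 2.1 (The potential).** *The function $w$ is positive, bounded and $C^2$ on $[0,\infty)$. As $s\to\infty$, both $V'/V$ and $V''/V$ tend to zero, and:*

1. *under (W) with $\beta<1/2$, $V(s)\to V_\infty=e^{-b}\int_0^\infty e^{-\mu t}w(t)\,dt\in(0,\infty)$;*
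2. *under (W) with $\beta=1/2$, $V(s)\sim\sqrt{2e^{-b}s}$;*
3. *under (S), $w(s)=w_\infty+O(e^{-\alpha s})$ for some $\alpha>0$, where $w_\infty^2k=\kappa$.*

We next describe the matrices whose permanents we can evaluate. We regard $\mathbb R^n$ as a subspace of $\ell^2$, with basis $(e_i)$. Let $\mathbf 1\in\mathbb R^n$ be the all-ones vector and let $J_n=\mathbf 1\mathbf 1^{\top}/n$. A sequence of symmetric $n\times n$ matrices $A_n$ with nonnegative entries is *admissible* if the following hold.

- **(A1)** $\limsup_n\|A_n-J_n\|<1$.
- **(A2)** $\|A_ne_i\|\le Ci^{-1/2}$ for all $i\le n$. Moreover, $\|A_n(e_i-e_{i+1})\|\le Ci^{-3/2}$ for all $i<n$, with at most one exceptional index, which is at most $n/2$.
- **(A3)** Each column $A_ne_i$ converges in $\ell^2$, to the corresponding column of a matrix $A_\infty$. The vector $q_n=A_n\mathbf 1-\mathbf 1$ converges in $\ell^2$ to some $q$. The sum $\nu_n=\sum_iq_n(i)$ converges to some $\nu\in\mathbb R$.

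For $S,S'\subset[n]$ of equal size, let $A_n^{S,S'}$ be obtained by deleting the rows in $S$ and the columns in $S'$. For large $n$, define
$$
\Theta_n(S,S')=\frac{n^n}{n!}\operatorname{per}\big(A_n^{S,S'}\big)\,\det\big(I-(A_n-J_n)^2\big)^{1/2}.
$$

**Proposition 2.2 (Permanents with a singular corner).** *Let $(A_n)$ be admissible and fix $m\ge0$.*

1. *$\Theta_n(S,S')$ is bounded, uniformly in large $n$ and in $|S|=|S'|=m$. For fixed $S,S'$, it converges to a limit $\Theta(S,S')$.*
2. *If $A_\infty=0$ and $q=0$, then $\Theta_n(S,S')\to e^{\nu}$, uniformly in $|S|=|S'|=m$.*
3. *Suppose that (A2) holds with no exception, that each column $A_ne_i$ converges in $\ell^1$, and that all entries of $A_\infty$ are positive. Then $\Theta(\emptyset,\emptyset)>0$.*

**Lemma 2.3 (Weak costs).** *Assume (W). Then $T$ is Hilbert–Schmidt and $\|T|_H\|<1$. The sequence $(R_n)$ is admissible with $A_\infty=0$, $q=0$ and $\nu=0$. Moreover, $\det(I-(R_n-J_n)^2)\to\mathcal D^{-2}$.*

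Under (S), the corner of $R_n$ may have norm larger than one. We correct this by rescaling finitely many rows and columns.

**Lemma 2.4 (Strong costs).** *Assume (S). Then $T$ is not compact and $\|T|_H\|<1$. Let $\Delta$ be the diagonal matrix whose first $M$ entries are $1/M$ and whose other entries are $1$. For a sufficiently large fixed $M$, the sequence $A_n=\Delta R_n\Delta$ is admissible and satisfies the hypotheses of Proposition 2.2(3). Moreover, $n^{2\gamma}\det(I-(A_n-J_n)^2)$ converges to a limit in $(0,\infty)$.*

We also need an estimate for Riemann sums. Let $f$ be integrable on $(0,n]$ and $C^2$ apart from corners at integers, with $yf(y)\to0$ as $y\to0$. Then
$$
\Big|\sum_{j=1}^nf(j)-\int_0^nf-\frac{f(n)-f(1)}2\Big|\le\int_0^n\min(1,y^{-2})\big(|yf'(y)|+|y^2f''(y)|\big)\,dy . \tag{2.3}
$$
Indeed, integration by parts shows that the expression inside the absolute value equals $\int_0^1yf'(y)\,dy+\frac12\int_1^n\{y\}(1-\{y\})f''(y)\,dy$.

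*Proof of Theorem 1.2.* Under (W), Proposition 2.2(2) and Lemma 2.3 give $D_n\to\mathcal D$. Under (S), we have $\operatorname{per}R_n=M^{2M}\operatorname{per}A_n$. Hence Proposition 2.2(1), (3) and Lemma 2.4 give $D_n\sim C_1n^\gamma$ with $C_1>0$.

To pass to $L_n$, recall that
$$
e^{n\Gamma_0}L_n=D_n\exp\Big(2\sum_{i=1}^na(i/n)-2n\int_0^1a\Big).
$$
Use Stirling's formula for the first term of (2.2). For the second term, apply (2.3) to $f(y)=\log V(\log(n/y))$. By Lemma 2.1, $|yf'|+|y^2f''|$ is bounded and tends to zero for each fixed $y$, so the right side of (2.3) tends to zero. We obtain
$$
e^{n\Gamma_0}L_n\sim D_n\,(2\pi n)^{1/2-\mu}\,\frac{V(0)}{V(\log n)} .
$$
Since $V(0)=e^{a(1)}$, the three cases follow from Lemma 2.1. ∎

*Proof of Theorem 1.3.* Let $A_n=R_n$ under (W), and let $A_n=\Delta R_n\Delta$ under (S). Rescaling rows and columns does not change the law of $\sigma_n$. So, for distinct $j_1,\dots,j_m$,
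$$
\mathbb P\big(\sigma_n(i)=j_i,\ i\le m\big)=\frac{\Theta_n([m],\{j_1,\dots,j_m\})}{\Theta_n(\emptyset,\emptyset)}\prod_{i=1}^mA_n(i,j_i). \tag{2.4}
$$

Under (W), the ratio tends to one uniformly. Fix $i$. If $\beta<1/2$, then (2.1) and Lemma 2.1 give
$$nR_n(i,\lceil ny\rceil)\to e^{-b}V_\infty^{-1}y^{-\beta}e^{-a(y)}.$$
If $\beta=1/2$, they give, for every $\delta>0$,
$$
R_n(i,j)\sim\frac1{2j\sqrt{\log n\,\log(n/j)}}\quad\text{uniformly for }n^\delta\le j\le n^{1-\delta}.
$$
In both cases the resulting limit density has total mass one. This proves (1) and (2).

Under (S), the right side of (2.4) converges. It is at most $C\prod_iA_n(i,j_i)$, and the columns of the symmetric matrix $A_n$ converge in $\ell^1$. Thus every $\sigma_n(i)$ is tight, and $\sigma_n$ converges to a random injection of $\mathbb N$. Since $\sigma_n^{-1}$ has the same law as $\sigma_n$, every $\sigma_n^{-1}(j)$ is tight as well. Hence the limit is onto. ∎

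## 3. Remaining proofs

### 3.1. Proof of Lemma 2.1

By (2.1), $Q(s,t)=w(s)G(s-t)w(t)$ is a Markov kernel on $[0,\infty)$. Since $G$ is bounded below on $[-1,1]$, integrating (2.1) over a unit interval $\mathcal I$ gives $(\int_{\mathcal I}w)^2\le C$.

**Case (S).** The functions $G,G',G''$ decay exponentially in both directions. Therefore $V(s)=\int_0^\infty G(s-t)w(t)\,dt$ is bounded above, so $w$ is bounded below. Inserting this in the same integral shows that $w$ is bounded above. The only discontinuity of $G'$ is a possible jump at $0$, so $V$ is $C^2$ with bounded derivatives.

Integration by parts gives
$$
V'(s)=G(s)w(0)+\int_0^\infty G(s-t)w'(t)\,dt . \tag{3.1}
$$
Thus the bounded function $f=w'/w$ satisfies $(I+Q)f=-Q(\cdot,0)$. Applying $I-Q/2$ to both sides, we get
$$
f=\tfrac12(Q^2-Q)f+f_0,
$$
where $f_0$ decays exponentially.

The Markov kernels $Q$ and $Q^2$ are both uniformly bounded below for $t\in[s,s+1]$. Hence $\sup_s\int|Q^2-Q|(s,t)\,dt<2$. Both kernels decay exponentially in $|s-t|$, so this inequality survives the insertion of a factor $e^{\alpha|s-t|}$ for small $\alpha>0$. The Neumann series for $f$ therefore converges in the norm $\sup_se^{\alpha s}|f(s)|$.

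It follows that $w'=O(e^{-\alpha s})$ and $w=w_\infty+O(e^{-\alpha s})$. Letting $s\to\infty$ in (2.1) gives $w_\infty^2\int G=1$, which means $w_\infty^2k=\kappa$. Differentiating (3.1) gives $V''\to0$.

**Case (W).** Put $g(r)=e^{\beta r}k(r)$. This function is bounded and tends to $e^{-b}$ as $r\to+\infty$. Off the origin, $g'/g$ and $g''/g$ are bounded, and they tend to zero as $r\to+\infty$. We have
$$
V(s)=\int_0^\infty g(s-t)e^{-\mu t}w(t)\,dt .
$$
Consequently $V$ is finite everywhere and $C^2$, and $\log w$ is Lipschitz. The bound on $\int_{\mathcal I}w$ now shows that $w$ is bounded. If $\mu>0$, dominated convergence gives (1).

Suppose $\mu=0$, and let $W(s)=\int_0^sw$. Since $g(r)=O(e^{-|r|})$ as $r\to-\infty$, for every $\epsilon>0$ we have
$$|V-e^{-b}W|\le\epsilon W+C_\epsilon .$$
If $W$ were bounded, then $w=1/V$ would be bounded below, which is impossible. So $V\sim e^{-b}W$, that is, $WW'\to e^b$. This gives (2).

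In both cases $w(s)\to0$. Hence $\int_{s-r}^\infty Q(s,t)\,dt\le Cw(s)\int_{-\infty}^rG\to0$ for each fixed $r$. The remaining claims follow from the identities
$$
\frac{V'}{V}(s)=\int\frac{g'}{g}(s-t)\,Q(s,t)\,dt,\qquad \frac{V''}{V}(s)=\int\frac{g''}{g}(s-t)\,Q(s,t)\,dt-2\varphi'(0)w(s)^2 .\qquad∎
$$

### 3.2. Proof of Proposition 2.2

We take $n$ large and often omit it from the notation. We use one standard bound: if $X,Y$ are symmetric matrices of norm at most $\lambda<1$, then
$$
\big|\log\det(I-X^2)-\log\det(I-Y^2)\big|\le C_\lambda\|X-Y\|_{\rm tr}. \tag{3.2}
$$

**Step 1: removing the constant direction.** Define
$$
N=n+\nu_n,\qquad v=\frac nNA\mathbf 1=\mathbf 1+h,\qquad B=A-\frac N{n^2}vv^\top=\Big(I-\frac{v\mathbf 1^\top}n\Big)A .
$$
Then $\sum_ih_i=0$, $h\to q$ in $\ell^2$, and $B\mathbf 1=0$. The matrix $B-(A-J_n)$ has rank at most two and norm $O(n^{-1/2})$. Thus $\|B\|\le\lambda$ for some fixed $\lambda<1$, and $B\to A_\infty$ strongly on $\ell^2$. By (3.2), $\det(I-B^2)\sim\det(I-(A-J_n)^2)$.

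The last expression for $B$ shows that $B$ inherits (A2). So does $|B|=(B^2)^{1/2}$, because $\||B|u\|=\|Bu\|$ for all $u$. Each $i$ lies in an interval $\mathcal I\subset[n]$ of $\lceil i^{2/3}/2\rceil$ integers that does not cross the exceptional step in (A2). For $j\in\mathcal I$ we have $\||B|(e_i-e_j)\|\le Ci^{-5/6}$. Averaging over $j$ gives
$$
|B|_{ii}\le|\mathcal I|^{-1/2}\|Be_i\|+Ci^{-5/6}\le Ci^{-5/6}. \tag{3.3}
$$
In particular, $\operatorname{tr}|B|\le Cn^{1/6}$.

**Step 2: the Gaussian representation.** Let $X_0$ and the coordinates of $X\in\mathbb C^n$ be independent standard complex Gaussians. The vectors
$$
\phi=\frac{\sqrt N}nX_0v+|B|^{1/2}X,\qquad \phi'=\frac{\sqrt N}nX_0v+\operatorname{sgn}(B)|B|^{1/2}X
$$
satisfy $\mathbb E\,\phi_i\overline{\phi'_j}=A_{ij}$. By Wick's formula,
$$\operatorname{per}A^{S,S'}=\mathbb E\prod_{i\notin S}\phi_i\prod_{j\notin S'}\overline{\phi_j'}.$$
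By rotation invariance, we may replace $X_0$ by $\sqrt u$, where $u$ is a standard exponential variable. With $\zeta^2=n^2/(Nu)$, this gives
$$
\frac{n^n}{n!}\operatorname{per}A^{S,S'}=\Big(\frac Nn\Big)^n\int_0^\infty\frac{u^ne^{-u}}{n!}\,\zeta^{2m}F(\zeta)\,du, \tag{3.4}
$$
where
$$
F(\zeta)=\mathbb E\prod_{i\notin S}(1+z_i)\prod_{j\notin S'}(1+\overline{z_j'}),\qquad z=h+\zeta|B|^{1/2}X,\qquad z'=h+\zeta\operatorname{sgn}(B)|B|^{1/2}X .
$$
Note that $\sum z_i=\sum z_i'=0$ and that $(N/n)^n\to e^\nu$.

We claim that the range $|u-n|>n^{3/4}$ contributes $o(1)$ to (3.4). The AM–GM inequality gives
$$
\zeta^{2m}\prod_{i\notin S}|1+z_i|^2\le\Big(1+\frac{m\zeta^2+\|z\|^2}n\Big)^n .
$$
Fix $\theta>1$ with $\theta^2\lambda<1$. Put $u_0=n^2/(N\theta)$ and $t=\max(1,u_0/u)$, so that $\zeta^2\le\theta t$. Then $m\zeta^2+\|z\|^2\le tY$, where $Y=C+\theta^2X^*|B|X$. The right side above is therefore at most $t^ne^{n(1/t-1)}e^Y$, and the same bound holds for $z'$. Since $\mathbb Ee^Y=e^C\det(I-\theta^2|B|)^{-1}$, we obtain
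$$
|\zeta^{2m}F(\zeta)|\le t^ne^{n(1/t-1)}e^{Cn^{1/6}} .
$$
For $u\le u_0$ we have $u^ne^{-u}t^ne^{n(1/t-1)}\le u_0^ne^{-u_0}$. As $u_0\sim n/\theta$, this range contributes an exponentially small amount. For $u>u_0$ we have $t=1$, and the Gamma law gives the set $|u-n|>n^{3/4}$ mass $O(e^{-\delta\sqrt n})$ for some $\delta>0$. The claim follows.

In the remaining range, $\zeta=1+O(n^{-1/4})$. Then $\det(I-\zeta^4B^2)\sim\det(I-B^2)$, by (3.2) and (3.3). It suffices to treat an arbitrary sequence $\zeta_n$ in this range and to obtain a limit that does not depend on the sequence. The matrices $\zeta_n^2B$ satisfy the same bounds as $B$, after a slight increase of $\lambda$, and have the same strong limit. So we may assume $\zeta=1$.

**Step 3: extracting the determinant.** Write $z=h+\psi$ and $z'=h+\psi'$. Let $\mathcal E_i(z)=(1+z)e^{-z+z^2/2}$ for $i\notin S$, and $\mathcal E_i(z)=e^{-z+z^2/2}$ for $i\in S$. Since $\sum z_i=0$,
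$$
\prod_{i\notin S}(1+z_i)=e^{-\frac12X^\top|B|X}\,\Phi_S(\psi),\qquad \Phi_S(\psi):=e^{-\frac12\|h\|^2-\sum h_i\psi_i}\prod_i\mathcal E_i(h_i+\psi_i).
$$
The same identity holds for $z'$ and $S'$, with the same quadratic form. In $F(1)$, the two quadratic factors combine into the positive weight $\exp(-\operatorname{Re}X^\top|B|X)$. Its mean is $\det(I+|B|)^{-1/2}\det(I-|B|)^{-1/2}$. Changing measure by this weight, we get
$$
F(1)=\det(I-B^2)^{-1/2}\;\mathbb E\big[\Phi_S(\psi)\overline{\Phi_{S'}(\psi')}\big], \tag{3.5}
$$
where now
$$
\psi=f_+(B)\xi+\mathrm if_-(B)\eta,\qquad f_\pm(r)=\Big(\frac{|r|}{2(1\pm|r|)}\Big)^{1/2}.
$$
The vector $\psi'$ is defined in the same way from the functions $\operatorname{sgn}(r)f_\pm(r)$. Here $\xi$ and $\eta$ are independent sequences of i.i.d. standard real Gaussians, which we take to be the same for all $n$.

The four functions of $r$ are continuous on $[-\lambda,\lambda]$, and $B\to A_\infty$ strongly. Hence each $\psi_i$ and $\psi_i'$ converges in every $L^p$, as do $\sum h_i\psi_i$ and $\sum h_i\psi'_i$. By (3.3), $\mathbb E|\psi_i|^3\le Ci^{-5/4}$, which is summable. So $\psi$ converges in probability in $\ell^3$, and likewise $\psi'$.

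The product $\prod_i\mathcal E_i(z_i)$ is continuous on $\ell^3$, because $\mathcal E_i(z)=1+O(|z|^3)$ near zero for $i\notin S$. Thus the integrand in (3.5) converges in probability. If $A_\infty=0$ and $q=0$, then $z,z'\to0$ in $\ell^3$, and the integrand tends to one uniformly in $S,S'$.

**Step 4: uniform integrability.** Write $z_i=x_i+\mathrm iy_i$. For $i\notin S$, the inequality $\log(1+r)\le r$ gives $\log|\mathcal E_i(z_i)|^2\le2x_i^2$. For $i\in S$, we have $\log|\mathcal E_i(z_i)|^2\le1+2x_i^2$. Combining these bounds with the expansion at zero,
$$
\sum_i\log|\mathcal E_i(z_i)|^2\le3m+\sum_i\min\big(2x_i^2,\,C|z_i|^3\big).
$$
Put $\tau_i=i^{-3/8}$, $x_i^*=(|x_i|-\tau_i)_+$ and $y_i^*=(|y_i|-\tau_i)_+$. Fix $\epsilon>0$. If $\tau_i\le\epsilon(x_i^*+y_i^*)$, then $|x_i|\le(1+\epsilon)x_i^*+\epsilon y_i^*$. Otherwise $|z_i|\le(2+1/\epsilon)\tau_i$. Since $\sum\tau_i^3<\infty$, it follows that
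$$
|\Phi_S(\psi)|^2\le\exp\Big(C_{\epsilon,m}+2U^2+2\Big|\sum h_i\psi_i\Big|\Big),\qquad U=(1+\epsilon)\|x^*\|+\epsilon\|y^*\| .
$$

By (3.3), $\mathbb E(|\psi_i|-\tau_i)_+^2\le C\exp(-\delta i^{1/12})$ for some $\delta>0$. As $\|h\|$ is bounded, so is $\mathbb EU$. Moreover, $U$ is a Lipschitz function of $(\xi,\eta)$ with constant $\ell=(1+\epsilon)f_+(\lambda)+\epsilon f_-(\lambda)$. Since $f_+(\lambda)<1/2$, we can choose $\epsilon$ so that $\ell<1/2$.

The Gaussian concentration inequality $\mathbb P(U>\mathbb EU+r)\le e^{-r^2/(2\ell^2)}$ then bounds $\mathbb Ee^{2pU^2}$ for some $p>1$. The Gaussian variable $\sum h_i\psi_i$ has bounded variance. By Hölder's inequality, $\mathbb E|\Phi_S(\psi)|^{2p'}\le C$ for some $p'>1$, uniformly in $n$ and $|S|=m$. The same holds for $\psi'$. Together with (3.4), (3.5) and Step 3, this proves (1) and (2).

**Step 5: positivity.** Let $P_M$ be the orthogonal projection that replaces the first $M$ coordinates by their average, and put $A_n^{(M)}=P_MA_nP_M$. For $M\le n/2$, these matrices satisfy (A1) and (A2) uniformly in $M$, with exceptional index $M$. Their vector of row sum errors is $P_Mq_n$, whose sum is $\nu_n$. For fixed $M$ they form an admissible sequence. Let $\Theta^{(M)}$ be the corresponding value of $\Theta(\emptyset,\emptyset)$.

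The first $M$ columns of $A_n^{(M)}$ have norm $O(M^{-1/2})$, and $P_M\to0$ strongly on $\ell^2$. So part (2) applies to $A_n^{(M_n)}$ whenever $M_n\to\infty$ and $M_n\le n/2$. Letting $M_n$ grow slowly shows that $\Theta^{(M)}\to e^\nu$. Fix $M$ with $\Theta^{(M)}>0$.

Suppose that $\Theta(\emptyset,\emptyset)=0$. For any bijection $\pi:S\to S'$,
$$\operatorname{per}A_n\ge\operatorname{per}A_n^{S,S'}\prod_{i\in S}A_n(i,\pi(i)).$$
As the entries of $A_\infty$ are positive, $\Theta(S,S')=0$ for all fixed $S,S'$.

Now group the terms of $\operatorname{per}A_n^{(M)}$ according to the set $\pi$ of pairs $(i,\sigma(i))$ with $\min(i,\sigma(i))\le M$. This gives
$$
\operatorname{per}A_n^{(M)}=\sum_\pi\omega_n(\pi)\operatorname{per}A_n^{S_\pi,S'_\pi},\qquad\omega_n(\pi)=\prod_{(i,j)\in\pi}A_n^{(M)}(i,j),
$$
where $S_\pi$ and $S'_\pi$ are the at most $2M$ rows and columns used by $\pi$. The first $M$ rows and columns of $A_n^{(M)}$ converge in $\ell^1$, so $\omega_n$ converges in $\ell^1$ as a function of $\pi$. By the uniform bound in (1),
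$$\sum_\pi\omega_n(\pi)\,\Theta_n(S_\pi,S'_\pi)\to0.$$
Finally, $A_n-A_n^{(M)}$ has rank at most $2M$ and bounded norm. By (3.2), the determinants attached to the two matrices agree up to a bounded factor. Hence $\Theta^{(M)}=0$, a contradiction. ∎

### 3.3. Towards the proofs of Lemmas 2.3 and 2.4

Let $r_n(x,y)=\frac1n\rho(x/n,y/n)$ on $(0,n]^2$. Then $R_n(i,j)=r_n(i,j)$ and $\int_0^nr_n(x,y)\,dy=1$. By (2.1) and Lemma 2.1, in all cases
$$
r_n+|x\,\partial_xr_n|+|y\,\partial_yr_n|\le\frac C{\max(x,y)} . \tag{3.6}
$$
Since $\sum_j\max(i,j)^{-2}\le2/i$, the matrices $R_n$ satisfy (A2) with no exception.

We also note that $\|T\|\le1$, and that $T|_H$ has no eigenvalue $\pm1$. Indeed, $Tf=\pm f$ implies $\iint\rho(x,y)(f(x)\mp f(y))^2=0$, and $\rho$ is positive.

*Proof of Lemma 2.3.* By Lemma 2.1,
$$\rho(x,y)\le C\Lambda(\max(x,y)),\qquad \Lambda(x)=\frac1{x(2+\log(1/x))}.$$
The function $\Lambda$ is decreasing on $(0,1]$, and $\int_0^1x\Lambda(x)^2dx<\infty$. Hence $T$ is Hilbert–Schmidt, and so $\|T|_H\|<1$. By dominated convergence, the step kernels $\rho(\lceil nx\rceil/n,\lceil ny\rceil/n)$ converge to $\rho$ in $L^2$. This gives (A1). As in [Tri26], it also gives the convergence of the determinants, since the squared operators converge in trace norm.

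It remains to check (A3). For fixed $x,y$ we have $r_n(x,y)\to0$, because $w(s)\to0$. By (3.6), each column of $R_n$ tends to zero in $\ell^2$.

As a function of $y$, the kernel $r_n(x,y)$ is proportional to $g(\log(x/y))/V(\log(n/y))$, with $g$ as in Section 3.1. Therefore
$$
\epsilon_n(i,y):=\frac{|y\,\partial_yr_n(i,y)|+|y^2\partial_y^2r_n(i,y)|}{r_n(i,y)}
$$
is bounded, and for fixed $y$ it tends to zero as $i,n\to\infty$. By symmetry, $x\,\partial_x\log r_n$ is bounded as well. Thus $\sum_ir_n(i,y)\le C\int_0^nr_n(x,y)\,dx=C$.

It follows that $\sum_ir_n(i,y)\epsilon_n(i,y)$ is bounded and tends to zero for almost every fixed $y$. Apply (2.3) to each row and sum over the rows. Dominated convergence gives
$$
\big\|q_n-\tfrac12(R_ne_n-R_ne_1)\big\|_{\ell^1}\to0 .
$$
Hence $q_n\to0$ in $\ell^2$. Summing the coordinates, $\nu_n=\frac12(q_n(n)-q_n(1))+o(1)\to0$. ∎

*Proof of Lemma 2.4.* Let $\mathcal K$ be the operator on $L^2(0,\infty)$ with kernel
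$$K(x,y)=(xy)^{-1/2}\kappa(\log(x/y)).$$
The map $f\mapsto e^{s/2}f(e^s)$ is unitary onto $L^2(\mathbb R)$ and turns $\mathcal K$ into convolution with $\kappa$. So $\|\mathcal K\|=\widehat\kappa(0)<1$. The same map shows that the kernel
$$
\frac{e^{\alpha|\log(x/y)|}}{\max(x,y)}\quad\text{defines a bounded operator for }0\le\alpha<\tfrac12. \tag{3.7}
$$

By Lemma 2.1(3), $\rho-K$ is square integrable on $(0,1]^2$. Thus $T$ is a compact perturbation of a nonzero convolution operator compressed to a half-line. It is therefore not compact, and its essential spectrum lies in $[-\widehat\kappa(0),\widehat\kappa(0)]$. Since $T|_H$ has no eigenvalue $\pm1$, we get $\lambda_*:=\|T|_H\|<1$.

**Admissibility.** We may assume $\frac12<\beta<1$. By (S) and Lemma 2.1,
$$
r_n+|y\,\partial_yr_n|+|y^2\partial_y^2r_n|\le C(xy)^{-1/2}e^{-\beta|\log(x/y)|}.
$$
So each column $R_ne_i$ converges in $\ell^1$ to the positive vector $(K(j,i))_j$. Also, (2.3) gives
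$$
\big|(R_n\mathbf 1-\mathbf 1)_i-\tfrac12R_n(i,n)\big|\le Ci^{-1/2-\beta}.
$$
Hence $R_n\mathbf 1-\mathbf 1-\frac12R_ne_n$ converges in $\ell^1$. The vector $R_ne_n$ tends to zero in $\ell^2$, and the sum of its entries is $(R_n\mathbf 1)_n\to1$. Thus $R_n$ satisfies (A3). So does $A_n$, because $A_n-R_n$ converges in $\ell^1(\mathbb N^2)$. Condition (A2), with no exception, passes to $A_n$ after increasing the constant.

To prove (A1), identify $e_i$ with the indicator of $(i-1,i]$. A matrix then becomes an operator on $L^2(0,\infty)$ with a step kernel. By (3.6), for $1<x,y\le n$,
$$
|R_n(\lceil x\rceil,\lceil y\rceil)-r_n(x,y)|\le\frac{C(1/x+1/y)}{\max(x,y)} . \tag{3.8}
$$
Let $\chi$ be multiplication by the indicator of $(M,\infty)$. The kernel $r_n-1/n$ on $(0,n]^2$ has operator norm $\lambda_*$. So (3.7) and (3.8) give $\|\chi(R_n-J_n)\chi\|\le\lambda_*+C/M$. Further, $\|A_n-\chi R_n\chi\|\le C/M$ and $\|J_n-\chi J_n\chi\|\to0$. These constants do not depend on $M$, so (A1) holds for large $M$.

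**The determinant.** Fix such an $M$, and let $B=A_n-J_n$. Choose $\lambda<1$ and $\alpha\in(0,\frac12)$ so that Lemma 2.1(3) holds with this $\alpha$, $\int\kappa(t)e^{\alpha|t|}dt\le\lambda$, and $\|B\|\le\lambda$ for large $n$. Put
$$\varepsilon(x)=x^{-\alpha}+(x/n)^\alpha .$$
For all $x,y>0$, the step kernel of $B$ satisfies
$$
|B(x,y)-K(x,y)|\le\frac{C(\varepsilon(x)+\varepsilon(y))}{\max(x,y)} . \tag{3.9}
$$
For $M<x,y\le n$, this follows from (3.8) and Lemma 2.1(3). Elsewhere, $\varepsilon(x)+\varepsilon(y)$ is bounded below, and both kernels are $O(1/\max(x,y))$.

Since $\varepsilon(x)\le\varepsilon(y)e^{\alpha|\log(x/y)|}$, we deduce from (3.7), (3.9) and the choice of $\lambda$ that
$$
\|(B-\mathcal K)f\|\le C\|\varepsilon f\|,\qquad\|\varepsilon\,\mathcal Kf\|\le\lambda\|\varepsilon f\| .
$$
For $f_i=K(\cdot,i)$, direct integration gives
$$
\|f_i\|+\|Be_i\|\le Ci^{-1/2},\qquad\|\varepsilon f_i\|+\|Be_i-f_i\|\le C\varepsilon(i)\,i^{-1/2}.
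$$
For $p\ge2$, we have $(B^p)_{ii}=\langle Be_i,B^{p-2}Be_i\rangle$ and $\langle f_i,\mathcal K^{p-2}f_i\rangle=\kappa^{*p}(0)/i$. Expanding $B^l-\mathcal K^l=\sum_{j<l}B^{l-1-j}(B-\mathcal K)\mathcal K^j$ with $l=p-2$, we obtain
$$
\Big|(B^p)_{ii}-\frac{\kappa^{*p}(0)}i\Big|\le Cp\lambda^p\,\frac{\varepsilon(i)}i .
$$
Fourier inversion gives $\sum_{l\ge1}\kappa^{*2l}(0)/l=2\gamma$. Therefore
$$
d_n(i):=\big(-\log(I-B^2)\big)_{ii}-\frac{2\gamma}i\qquad\text{satisfies}\qquad|d_n(i)|\le C\,\frac{\varepsilon(i)}i .
$$

We show that $\sum_id_n(i)$ converges by splitting the sum at $\sqrt n$. For fixed $i$, the number $d_n(i)$ converges, because $B$ converges strongly on $\ell^2$. For $i\le\sqrt n$, it is dominated by $Ci^{-1-\alpha}$. So the first part of the sum converges.

For the second part, consider the kernels $b_n(x,y)=nB_{\lceil nx\rceil,\lceil ny\rceil}$ on $(0,1]^2$. They converge pointwise to $\rho-1$ and are bounded by $C/\max(x,y)$. By dominated convergence and (3.7), the associated operators $\mathcal B_n$ converge strongly, and $b_n(x,\cdot)$ converges in $L^2$ for every $x$. Thus, with $i=\lceil nx\rceil$,
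$$n(B^p)_{ii}=\langle b_n(x,\cdot),\mathcal B_n^{p-2}b_n(x,\cdot)\rangle$$
converges, and it is bounded by $C\lambda^p/x$. It follows that $nd_n(\lceil nx\rceil)$ converges for every $x$. When $\lceil nx\rceil>\sqrt n$, this quantity is dominated by $Cx^{\alpha-1}$. So the second part of the sum converges too.

Since $-\log\det(I-B^2)=2\gamma\sum_{i\le n}1/i+\sum_id_n(i)$, the lemma follows. ∎

### 3.4. Proof of Theorem 1.4

Put $\epsilon=1/(2\beta)-1$, so that the critical point is $\epsilon=0$. We will solve (2.1) by means of the planar system
$$
\frac{dp}{ds}=-2\beta h,\qquad\frac{dZ}{ds}=-2\beta(\epsilon+2p)Z,\qquad\text{where }h=Z-p(1-p). \tag{3.10}
$$
Substitute $h=p(\epsilon+2p)(1+y)$. A direct computation shows that the orbits of (3.10) satisfy
$$
p(\epsilon+2p)\frac{dy}{dp}=-y+f(p,y,\epsilon),\qquad f(p,y,\epsilon)=\frac{y^2-p}{1+y}-(\epsilon+4p)y .
$$
Parametrize $p$ by $P_\epsilon(\tau)=\epsilon/(2(e^{\epsilon\tau}-1))$, with $P_0(\tau)=1/(2\tau)$. Since $P_\epsilon'=-P_\epsilon(\epsilon+2P_\epsilon)$, the equation becomes
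$$
\frac{dy}{d\tau}=y-f(P_\epsilon(\tau),y,\epsilon). \tag{3.11}
$$

**Step 1: small solutions.** Allow $\epsilon$ and $\tau$ to be complex. The poles of $P_\epsilon$ form the set $\mathcal P_\epsilon=2\pi\mathrm i\mathbb Z/\epsilon$, with $\mathcal P_0=\{0\}$. We have
$$|P_\epsilon(\tau)|\le C\big(|\epsilon|+1/\operatorname{dist}(\tau,\mathcal P_\epsilon)\big).$$
Choose $\delta\in(0,1)$ such that $|\partial_yf|\le1/4$ for $|p|,|y|,|\epsilon|\le\delta$. Let $\tau_0$ be large and $|\epsilon|<1/\tau_0$.

Call a ray $\tau+e^{\mathrm i\vartheta}[0,\infty)$ with $|\vartheta|\le\pi/4$ *good* if its distance from $\mathcal P_\epsilon$ exceeds $\tau_0/2$. We fix $\tau_0>1/\delta$ so large that $|P_\epsilon|\le\delta/3$ on good rays. On a good ray, the solutions of (3.11) with $|y|\le\delta$ are the fixed points of the contraction
$$
y\longmapsto\int_{\,\cdot}^{\infty e^{\mathrm i\vartheta}}e^{\,\cdot\,-u}f(P_\epsilon(u),y(u),\epsilon)\,du .
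$$
So there is exactly one such solution, and it satisfies $\sup|y|\le3\sup|P_\epsilon|$. Denote its value at the start of the ray by $y_\vartheta(\tau,\epsilon)$. It has the following properties.

- It is holomorphic in $\tau$ and in $\epsilon$ on open sets where the ray stays good, and it solves (3.11) in $\tau$. This follows from the uniform convergence of the Picard iterates.
- It is continuous at $\epsilon=0$ along values for which the ray stays good, by dominated convergence in the same iterates.
- It has period $2\pi\mathrm i/\epsilon$ in $\tau$, by uniqueness.
- For real $\epsilon$, the value $Y(\epsilon):=y_\vartheta(\tau_0,\epsilon)$ is real and does not depend on $\vartheta$. To see this, run the contraction with horizontal rays on bounded holomorphic functions in the sector $|\arg(\tau-\tau_0)|\le\pi/4$, and use uniqueness on each ray.

**Step 2: from $Y$ to $\Gamma_0$.** Let $\epsilon$ be real and small. The solution $y_0(\tau,\epsilon)$, $\tau\ge\tau_0$, describes part of an orbit of (3.10). On this part $h>0$ and $\epsilon+2p>0$, and $p\to\max(0,-\epsilon/2)$ as $s\to\infty$.

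Follow the orbit backwards in $s$. The quantity $h$ stays positive, because $dh/ds<0$ at a point where $h=0$. Thus $p$ increases, and $Z$ grows exponentially as long as $p\le1$. Since $h\ge Z-\frac14$, the orbit reaches the line $p=1$ in finite time, and it does so transversally. Put $s=0$ at that point, and set $w=\sqrt{2\beta Z}$. Then (3.10) gives
$$
\frac{w'}w=\beta-\tfrac12-2\beta p,\qquad\Big(\frac pw\Big)'=(\tfrac12+\beta)\frac pw-w,\qquad\Big(\frac{1-p}w\Big)'=(\tfrac12-\beta)\frac{1-p}w+w .
$$
We have $p(0)=1$, and $w'/w\to-\beta\max(\epsilon,0)>-\frac12-\beta$. Integrating the last two equations therefore yields
$$
\frac{p(s)}{w(s)}=\int_s^\infty G(s-t)w(t)\,dt,\qquad\frac{1-p(s)}{w(s)}=\int_0^sG(s-t)w(t)\,dt .
$$
Their sum is (2.1). By uniqueness of $\rho$, this $w$ is the function of Section 2. Also $p(s)=\int_0^x\rho(x,y)\,dy$ at $x=e^{-s}$, so the symmetry of $\rho$ gives $\int_0^\infty pe^{-s}ds=\frac12$. Hence
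$$
\Gamma_0=\int_0^\infty(s+2\log w)e^{-s}ds=1+2\log w(0)+2\int_0^\infty\frac{w'}we^{-s}ds=\log(2\beta Z(0)).
$$
The passage from $(Y,\epsilon)$ to $(Z(0),\epsilon)$ is the transit map of an analytic flow between two transversals. It is thus an analytic local diffeomorphism, and it suffices to prove the theorem for $Y$ at $\epsilon=0$.

**Step 3: smoothness.** Suppose $\epsilon\neq0$ lies in a slightly enlarged sector around $0\le\arg\epsilon\le\pi/2$. The nonzero poles have modulus at least $2\pi\tau_0$, and we may assume that they make an angle at least $\pi/5$ with the direction $-\pi/4$. So the ray from $\tau_0$ in that direction is good, and $y_{-\pi/4}(\tau_0,\cdot)$ is holomorphic in the sector. Likewise, $y_{\pi/4}(\tau_0,\cdot)$ is holomorphic in a sector around $\pi/2\le\arg\epsilon\le\pi$. In particular, $Y$ is real analytic for small $\epsilon\neq0$.

In the time variable $-\tau$, the triple $(p,y,\epsilon)$ solves the autonomous system
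$$\dot p=p(\epsilon+2p),\qquad \dot y=-y+f,\qquad \dot\epsilon=0 .$$
Its eigenvalues at the origin are $0,0,-1$. By the centre-unstable manifold theorem [Van89], for each $r$ there is a $C^r$ graph $y=\mathcal Y(p,\epsilon)$ containing every solution that stays sufficiently near the origin for all negative times.

Along our solution, $|p|+|y|\le C(|\epsilon|+1/\tau)$. So $y_0(\tau_1,\epsilon)=\mathcal Y(P_\epsilon(\tau_1),\epsilon)$ for a large fixed $\tau_1$ and all small real $\epsilon$. Flowing from $\tau_1$ to $\tau_0$ shows that $Y$ is $C^r$ near zero, for every $r$.

**Step 4: failure of analyticity.** Suppose that $Y$ is analytic at zero. By the identity theorem in the two sectors,
$$y_{\pi/4}(\tau_0,\mathrm i\eta)=y_{-\pi/4}(\tau_0,\mathrm i\eta)\qquad\text{for small }\eta>0 .$$
For $\epsilon=\mathrm i\eta$, the poles are the points of $2\pi\mathbb Z/\eta$. Both rays are good at every point of the segment $[\tau_0,2\pi/\eta-\tau_0]$. The two solutions of (3.11) therefore agree on this segment, and by periodicity they agree at $-\tau_0$. Letting $\eta\to0$, we get
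$$y_{\pi/4}(-\tau_0,0)=y_{-\pi/4}(-\tau_0,0).$$

At $\epsilon=0$, the function $y_{\pi/4}$ is holomorphic and bounded near $\{|\tau|\ge\tau_0,\ \operatorname{Im}\tau\ge0\}$. The same is true of $y_{-\pi/4}$ near the reflected set. They agree at $\pm\tau_0$, and hence on both real half-lines $\pm\tau\ge\tau_0$. Together they define a bounded holomorphic function on $|\tau|>\tau_0$. So $y$ is holomorphic in $p=1/(2\tau)$ near $p=0$.

Consequently, $h=2p^2(1+y)=\sum_{j\ge2}h_jp^j$ is a convergent power series. At $\epsilon=0$, the orbit equation of (3.10) reads
$$
h=2p^2-2p^3+4ph-h\,\frac{dh}{dp}.
$$
Put $u_j=(-1)^jh_j$. Comparing coefficients gives $u_2=u_3=2$ and, for $j\ge4$,
$$
u_j=(2j-2)u_{j-1}+\frac{j+1}2\sum_{\substack{l,l'\ge3\\l+l'=j+1}}u_lu_{l'} .
$$
By induction, all $u_j$ are positive and $u_j\ge(2j-2)u_{j-1}$ for $j\ge4$. The series thus has radius of convergence zero, which is a contradiction. ∎

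## References

[BJR05] B. Bollobás, S. Janson and O. Riordan, *The phase transition in the uniformly grown random graph has infinite order*, Random Structures Algorithms 26 (2005).

[CPT22] G. Carlier, P. Pegon and L. Tamanini, *Convergence rate of general entropic optimal transport costs*, arXiv:2206.03347.

[DLP26] D. Duan, H. Lyu and W. Powell, *Poisson contingency tables, Gibbs permutations, and entropic optimal transport*, arXiv:2610.14616.

[Glu01] A. Glutsyuk, *Confluence of singular points and the nonlinear Stokes phenomenon*, Trans. Moscow Math. Soc. 62 (2001).

[Kac54] M. Kac, *Toeplitz matrices, translation kernels and a related problem in probability theory*, Duke Math. J. 21 (1954).

[Mal57] C. L. Mallows, *Non-null ranking models. I*, Biometrika 44 (1957), 114–130.

[McC14] P. McCullagh, *An asymptotic approximation for the permanent of a doubly stochastic matrix*, J. Stat. Comput. Simul. 84 (2014).

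[Muk16] S. Mukherjee, *Estimation in exponential families on permutations*, Ann. Statist. 44 (2016), 853–875.

[Nut22] M. Nutz, *Introduction to entropic optimal transport*, lecture notes, Columbia University, 2022.

[OS26] A. Ottolini and S. Starr, *Pal's permanent conjecture: proof for block uniform matrices*, arXiv:2605.25274.

[Pal24] S. Pal, *Limiting partition function for the Mallows model: a conjecture and partial evidence*, arXiv:2406.18855.

[Tri26] R. Tripathi, *On the partition function of a class of Mallows model*, arXiv:2605.03647.

[Van89] A. Vanderbauwhede, *Centre manifolds, normal forms and elementary bifurcations*, Dynamics Reported 2 (1989).

[Yi26] Z. Yi, *Diffuse Gaussian truncation for deterministic approximate counting*, arXiv:2609.04079.
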